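# NP-Hardness of Learning a Low-Rank Metric in Any Compact Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank distance metric learning replaces the $n^2$ parameters of a Mahalanobis matrix by a thin factor. We ask whether an efficient learner can always achieve such a saving, in any representation, when a low-rank metric fits the data. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot. For every fixed $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish two kinds of triplet sets in $\mathbb R^n$: (i) those satisfied with margin $\gamma$ by a metric of rank at most $n^\varepsilon$; and (ii) those on which no program of $n^{2-\varepsilon}\log(1/\gamma)$ bits has accuracy above $1/2+1/n$. The exponent 2 is optimal. This result uses an exponentially small margin. For an inverse-polynomial margin and a metric of rank two, which takes $O(n\log n)$ bits, we prove the same hardness against programs of $n^{9/8-\varepsilon}$ bits. Both results give conditional memory lower bounds for polynomial-time online learners, even on i.i.d. streams.

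**Index Terms**—distance metric learning, low-rank learning, online learning, description length, hardness of approximation

## 1 Introduction

Similarity search needs a distance function that is both accurate and cheap to store. Distance metric learning (DML) fits such a function to triplets, each saying that a query is closer to one item than to another. A full Mahalanobis matrix can be fitted by convex optimization, but its size is quadratic in the number of features.

This cost motivates the work of Wu, Hoi, Zhao, Miao and Liu [1]. Their OMDML algorithm learns one matrix per modality, and their LOMDML algorithm replaces each matrix by a thin factor. They state a mistake bound for the first algorithm and assert, without proof, that an analogous bound holds for the second. Behind both designs lies a basic question: *if a small metric explains the data, can an efficient learner find a small model?*

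Hardness of rank minimization would not settle this question. A learner could instead use a sparse matrix, a combination of modalities, a kernel expansion or a deep network. We therefore allow the model to be an arbitrary program and charge only for its length. Our contributions are as follows, each assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$:

- For targets of rank $n^\varepsilon$ and exponentially small margin $\gamma$, we show that efficient learners need models of $n^{2-\varepsilon}\log(1/\gamma)$ bits in the worst case, even to do slightly better than guessing. This nearly matches the size of the full matrix.
- For targets of rank two and inverse-polynomial margin, we show that they need $n^{9/8-\varepsilon}$ bits, although the target takes $O(n\log n)$.
- We deduce the same bounds for the memory of efficient online learners. In particular, finite-precision LOMDML with small rank has no polynomial mistake bound.

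Section 2 discusses earlier work. Section 3 formulates the problem and gives the constructions. Section 4 states and proves the theorems, and Section 5 concludes.

## 2 Related Work

Three lines of research are relevant: low-rank metric learning, hardness of learning short programs, and learning with bounded memory.

### 2.1 Low-Rank Metrics and Rank Minimization

Online learning from triplets was developed in [2], with low-rank variants in [1], [3]. For positive semi-definite (PSD) completion, Hardt et al. [4] proved NP-hardness for rank $r$ versus $2r-1$. Chawin and Haviv [5] obtained $r$ versus $2^{(1-o(1))r/2}$ for large constant $r$. Guruswami, Ren and Tang [6] treat matrix subspaces in characteristic two. They obtain every constant gap under $\mathrm P\ne\mathrm{NP}$, and larger subpolynomial gaps under stronger assumptions.

Arvanitakis et al. [7] prove Unique Games hardness of beating the trivial baseline for triplet embeddings. Khot and Saket [8] prove hardness of weakly learning intersections of two halfspaces by functions of constantly many halfspaces. All these results restrict the form of the output.

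One of our constructions starts from Plaisted's encoding of satisfiability by roots of unity [9] and uses Prony's classical method. As we recall it, recovery from power sums also appears, over finite fields, in OpenAI's 2026 work on hardness of the closest vector problem.

### 2.2 Hardness of Learning Programs

The closest earlier result is due to Hirahara [10]. He proved NP-hardness of learning arbitrary programs under randomized reductions, with a size gap of $n^{1/(\log\log n)^{O(1)}}$ for $n$-bit examples. We borrow his plan of sharing the label as a secret and making access to the shares expensive to describe. Our gaps are polynomial, our targets are low-rank metrics, and we do not use the PCP theorem.

### 2.3 Learning with Bounded Memory

Unconditional memory lower bounds are known for parity learning [11], linear prediction and regression [12], [13], [14], and sparse classification [15]. They restrict memory during training. Our main theorems allow any polynomial amount of training memory and restrict only the final model. The idea that each vector nearly orthogonal to a hidden subspace costs many bits comes from [12], [16]. Lemma 4 is a version of it for arbitrary bounded functions.

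## 3 Hard Instances for Compact Metric Learning

### 3.1 Overview

The reduction has three stages. First, a formula becomes a linear family of matrices, which has a suitable low-rank member exactly when the formula is satisfiable. Second, a label is hidden in a random record, so that reading it from few linear features requires such a member. Third, the record is masked by a secret random matrix, so that each linear feature costs about $n\log(1/\gamma)$ bits to describe.

### 3.2 Notation

- $\|\cdot\|$ is the Euclidean norm, $\sigma_j$ is the $j$-th largest singular value, and $P_E$ is the orthogonal projector onto $E$. Logarithms measuring lengths are binary.
- For a Laurent series $f$, $\|f\|_1$ is the sum of the moduli of its coefficients.
- A *measure* is a finite complex combination $\nu=\sum_w c_w\delta_w$ of point masses, called atoms. We write $\nu(\varphi)=\sum_w c_w\varphi(w)$.
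- A *formula* has $s$ variables $b_i\in\{0,1\}$ and at most $s$ equations $b_i+b_j+b_l=1$. Its satisfiability is NP-complete [17]. We assume throughout that $s$ is large.
- $k=s^A$ for a fixed large integer $A$, and $\mathrm{poly}(s)$ denotes a polynomial independent of $A$.

### 3.3 Problem Formulation

Let $\mathcal P=\{(\mathbf p_t,\mathbf p_t^+,\mathbf p_t^-)\}_{t=1}^T$ be triplets of rational points in the unit ball of $\mathbb R^n$. For $\mathbf M=\mathbf W^\top\mathbf W$, put $d(\mathbf p,\mathbf q)=\|\mathbf W(\mathbf p-\mathbf q)\|^2$. We say that $\mathbf M$ has *margin* $\gamma$ if $\operatorname{tr}\mathbf M=1$ and
$$d(\mathbf p_t,\mathbf p_t^-)-d(\mathbf p_t,\mathbf p_t^+)\ge\gamma\quad\text{for all }t.$$

Suppose such a metric has rank $r$. Rounding $\mathbf W$ shows that a perfect model of $O(rn\log(n/\gamma))$ bits *exists*. The ellipsoid method [18] *finds* a perfect full matrix of $O(n^2\log(n/\gamma))$ bits, in time polynomial in the input length and $\log(1/\gamma)$.

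A *ranker* is a possibly randomized rule that receives a query and an unordered pair of candidates and selects one candidate. Its *accuracy* is the expected fraction of triplets on which it selects $\mathbf p_t^+$. We fix in advance any interpretation of bit strings as rankers, for example as programs. The *length* of a ranker is the length of its string. Thus the multi-modal models of [1] are rankers, however the features are divided into modalities.

### 3.4 Two Matrix Pencils

A *pencil* consists of a rational subspace $\mathcal U\subseteq\mathbb R^{D'}$, a distinguished coordinate $v_0$, and a $D\times D$ matrix $B(v)$ whose entries are coordinates of $v$ or zeros. Its *size* is $N=2D+D'$. A pencil is

- *$r$-complete* if some $v\in\mathcal U$ has $v_0=1$, $\|v\|_\infty\le1$ and $\operatorname{rank}B(v)\le r$;
- *$(k,\delta)$-sound* if every $v\in\mathcal U$ with $\|v\|_\infty\le1$ and $|v_0|\ge N^{-5}$ has $\sigma_{k+1}(B(v))\ge\delta$.

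#### 3.4.1 The Hankel Pencil

Let $p_1,\dots,p_s$ be the first $s$ primes and let $G$ be their product. Following [9], define
$$b_i(z)=\frac1{p_i}\sum_{l=0}^{p_i-1}z^{lG/p_i}.$$
At $G$-th roots of unity these values are Boolean, and every assignment occurs by the Chinese remainder theorem.

Let $\mathcal C$ consist of $z^G-1$ and one polynomial $b_i(z)+b_j(z)+b_l(z)-1$ for each equation. Write $C=\sum_eC_ez^e$ for $C\in\mathcal C$, and note that $\|C\|_1\le4$. Let $\mathcal E\subseteq\{0,\dots,G\}$ be the set of exponents that occur, so $2\le|\mathcal E|\le\mathrm{poly}(s)$. Set
$$H=\lfloor\log G\rfloor+1,\quad Q=G^{H+2},\quad \ell=|\mathcal E|k,\quad K_0=p_s\ell,\quad K=40K_0.$$

The coordinates of $v$ are indexed by the integers that occur as subscripts in the sequences
$$\beta^{p,t,e}_j=v_{(e\bmod p^t)+p^tj},\qquad |j|\le2K,\tag{1}$$
where $p\in\{p_1,\dots,p_s\}$, $0\le t\le H$ and $e\in\mathcal E$. The matrix $B(v)$ is block diagonal, with one Hankel block $(\beta^{p,t,e}_{i+j})_{|i|,|j|\le K}$ for each sequence. The subspace $\mathcal U$ is defined by
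$$\sum_eC_e\,\beta^{p,H,e}_j=0\quad\text{for all }C\in\mathcal C,\ p,\ j.\tag{2}$$

#### 3.4.2 The Hyperplane Pencil

Let $\mathcal X$ be the space of symmetric matrices $X$ indexed by $\{0,\dots,s\}$ such that $X_{ii}=X_{0i}$ for all $i$, and $X_{0i}+X_{0j}+X_{0l}=X_{00}$ for each equation. Set
$$q=(s+1)k,\qquad L=2sq^2,\qquad J=q^2(s+1)^3.$$
Draw $u_1,\dots,u_J$ independently and uniformly from $\{1,\dots,L\}^s$. For $\alpha=(j,a)$ with $1\le j\le J$ and $a\in\{0,\dots,sL\}$, put $\theta_\alpha=(-a,u_j)$.

The vector $v$ consists of $v_0$ and all entries of a block matrix $B=(B_{\alpha\beta})$. The subspace $\mathcal U$ is defined by
$$B_{\alpha\beta}\in\mathcal X,\qquad B_{\alpha\beta}\theta_\alpha=B_{\alpha\beta}\theta_\beta=0,\qquad \sum_a\big(B_{(j,a)(j,a)}\big)_{00}=v_0\tag{3}$$
for all $\alpha,\beta,j$.

### 3.5 From a Pencil to Triplets

Let $B^*$ be the adjoint map, so that $\langle v,B^*(fg^\top)\rangle=f^\top B(v)g$. Let $e_0$ be the unit vector of the distinguished coordinate. All Gaussian vectors and matrices below have independent standard entries.

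**Algorithm 1** Generating hard triplets

**Input:** a pencil of size $N$ and a rational $\delta\in(0,1)$.

**Initialization:** set $\kappa=\delta^2N^{-8}$, $\mu=\kappa^2$, $\gamma=\mu^4$, $n=42N+2$ and $T=\lceil n^4\log(1/\gamma)\rceil$. Draw a Gaussian $R\in\mathbb R^{N\times20N}$.

**For** $t=1,\dots,T$:

1. Draw a uniform sign $y$ and Gaussian vectors $f,g\in\mathbb R^D$, $\zeta\in\mathbb R^{D'}$, $\zeta'\in\mathbb R^N$, $\omega\in\mathbb R^{20N}$.
2. Form the record $z=(f,g,h)$, where $h=P_{\mathcal U}\big(B^*(fg^\top)+\kappa ye_0\big)+\kappa N^{-3}\zeta$.
3. Mask it: $x=(\omega,\ R\omega+\mu z+\mu^2\zeta')$.
4. Round $x$ to multiples of $\mu^3$ and append a coordinate equal to 1, obtaining $\tilde x$.
5. Output $\mathbf p_t=0$, $\mathbf p_t^+=N^{-5}(\tilde x,-y\tilde x)$ and $\mathbf p_t^-=N^{-5}(\tilde x,y\tilde x)$.

**Remark on time complexity.** Each coordinate of $x$ has density at most $\mu^{-2}$, so it is unlikely to lie very close to a rounding boundary. Gaussians sampled to polynomially many bits therefore reproduce the ideal output with probability at least $0.99$. The running time is polynomial in the description of the pencil and of $\delta$. We analyze the ideal algorithm.

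## 4 Theoretical Analysis

Hardness below is under randomized polynomial-time reductions with two-sided error at most $1/3$.

**Theorem 1.** *Fix $\varepsilon>0$. Given $\mathcal P$ and $\gamma\ge2^{-n^{1+\varepsilon}}$, it is NP-hard to distinguish the following cases:*

*(a) some metric of rank at most $n^\varepsilon$ has margin $\gamma$ on $\mathcal P$;*

*(b) every ranker of length at most $n^{2-\varepsilon}\log(1/\gamma)$ has accuracy at most $1/2+1/n$.*

**Theorem 2.** *Fix $\varepsilon>0$. Given $\mathcal P$, it is NP-hard to distinguish the following cases:*

*(a) some metric of rank at most two has margin $\gamma=n^{-384}$ on $\mathcal P$;*

*(b) every ranker of length at most $n^{9/8-\varepsilon}$ has accuracy at most $1/2+1/n$.*

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and take either theorem. Consider a randomized online learner with polynomial time per round, whose memory between rounds is at most the length in (b). Give it independent uniform draws from a set $\mathcal P$ satisfying (a). There is no horizon polynomial in $n$ and $\log(1/\gamma)$ at which its expected mistake rate is at most $0.49$ for every such $\mathcal P$.*

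LOMDML with one modality and rank $r$ stores $O(rn)$ numbers. With $O(\log(n/\gamma))$ bits per number and $r\le n^{1/8-\varepsilon}$, it therefore has no mistake bound polynomial in $n$ and $1/\gamma$ against rank-two targets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Changing its update rule to another efficient one does not help.

We analyze the two pencils first and Algorithm 1 afterwards.

### 4.1 Analysis of the Hankel Pencil

**Proposition 1.** *The Hankel pencil has size $k\le N\le k\,\mathrm{poly}(s)$. It is $\mathrm{poly}(s)$-complete if the formula is satisfiable, and $(k,Q^{-K})$-sound otherwise.*

We need two lemmas. The first is a stable form of Prony's method.

**Lemma 1.** *Let $\beta_j\in[-1,1]$ for $|j|\le2K$, and suppose $\sigma_{k+1}\big((\beta_{i+j})_{|i|,|j|\le K}\big)<Q^{-K}$. Then some measure $\nu$ with at most $k$ atoms, all in $1/Q\le|z|\le Q$, satisfies*
$$|\beta_j-\nu(z^j)|\le Q^{-10K_0}\qquad(0\le j\le K_0).$$

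*Proof.* Write $\beta(f)=\sum_jf_j\beta_j$, so that $|\beta(f)|\le\|f\|_1$. Columns $0,\dots,k$ of the matrix give a polynomial $F$ with unit coefficient vector and $|\beta(z^jF)|<Q^{-K}$ for $|j|\le K$. After a small perturbation, $F$ has $k$ distinct nonzero roots $w$. Factor it as $F=cz^a\rho\,u$, where $0\le a\le k$ and
$$\rho=\prod_{|w|<1/Q}(1-w/z)\prod_{|w|>Q}(1-z/w),\qquad u=\prod_{1/Q\le|w|\le Q}(z-w).$$
Then $\|\rho u\|_1\le(2Q)^k$, and hence $|c|\ge(2Q)^{-k}$.

On $2/Q\le|z|\le Q/2$ we have $|1/\rho|\le2^k$. The $i$-th Laurent coefficient of $1/\rho$ therefore has modulus at most $2^k(2/Q)^{|i|}$. Its truncation $\tilde\rho$ to $|i|\le K/2$ satisfies
$$\|\tilde\rho\|_1\le2^{k+1},\qquad\|1/\rho-\tilde\rho\|_1\le2^k(2/Q)^{K/2}.$$
Now $u=c^{-1}z^{-a}\tilde\rho F+\rho u(1/\rho-\tilde\rho)$, and both terms are Laurent polynomials with exponents of modulus at most $K/2+k$. Since $Q\ge2^{10}$, for $0\le j\le K_0$ we obtain
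$$|\beta(z^ju)|\le(2Q)^k2^{k+1}\big(Q^{-K}+(2/Q)^{K/2}\big)\le Q^{-16K_0}.$$

Choose $\nu$ on the roots of $u$ with $\nu(z^j)=\beta_j$ for $0\le j<\deg u$. This is an invertible Vandermonde system. If $f$ is the quotient of $z^j$ by $u$, then $\beta_j-\nu(z^j)=\beta(fu)$. The coefficients of $f$ are complete symmetric polynomials in the roots, and the one of degree $i$ has modulus at most $2^{k+i}Q^i$. Thus $\|f\|_1\le Q^{2K_0}$ for $j\le K_0$, and the claim follows. ∎

**Lemma 2.** *Let $\nu$ have at most $\ell$ atoms, all of modulus at most $Q^{p_s}$, and let $|\nu(z^j)|\le\eta$ for $0\le j<\ell$. Let $\varphi$ be holomorphic with $|\varphi|\le1$ on the union of the discs of radius $\rho=Q^{-p_s-1}$ about the atoms. Then $|\nu(\varphi)|\le Q^{4K_0}\eta$.*

*Proof.* On the atoms $w_1,w_2,\dots$, the function $\varphi$ equals its Newton interpolant
$$\sum_i\varphi[w_1,\dots,w_{i+1}]\prod_{l\le i}(z-w_l).$$
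Apply Cauchy's formula on the boundary of the union of the discs of radius $\rho/2$. It bounds the $i$-th divided difference by $\ell(2/\rho)^i$. The $i$-th product has $\|\cdot\|_1\le(2Q^{p_s})^i$. Hence $|\nu(\varphi)|\le\ell^2(4Q^{2p_s+1})^\ell\eta\le Q^{4K_0}\eta$. ∎

*Proof of Proposition 1.* The size bound is immediate. A satisfying assignment gives a common root $w$ of $\mathcal C$ on the unit circle. Then $v_e=\operatorname{Re}w^e$ satisfies (2), because $e<p^H$ for $e\in\mathcal E$. Each of the $\mathrm{poly}(s)$ blocks has rank at most two.

Now let the formula be unsatisfiable. Suppose $v\in\mathcal U$, $\|v\|_\infty\le1$ and $\sigma_{k+1}(B(v))<Q^{-K}$. We show that $|v_0|<1/Q$, which is less than $N^{-5}$. Lemma 1 gives a measure $\nu_{p,t,e}$ for every sequence (1). All sequences with $t=0$ coincide, and we use a single measure $\nu$ for them.

*Step 1: cells.* In the coordinate $\ln z\in\mathbb C/2\pi i\mathbb Z$, draw a square grid of side $2\pi/G^H$. Call its open squares *cells*. The map $z\mapsto z^{p^t}$ sends it to a grid with side $p^t$ times larger, which we call the $(p,t)$-grid.

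Shift the original grid uniformly at random. A given point then lies within $2/Q$ of the lines of the $(p,t)$-grid with probability at most $2G^{-2}$. There are only polynomially many atoms. We can thus fix a shift for which every atom of every $\nu_{p,t,e}$ is farther than $2/Q$ from the lines of the $(p,t)$-grid.

*Step 2: a violated polynomial on each cell.* For each cell $U$, some $C\in\mathcal C$ satisfies
$$|C(w)|\ge\max(1,|w|^G)/200\quad\text{for all }w\in U.\tag{4}$$
Indeed, suppose $z^G-1$ fails this test. Then $|w^G-1|<1/199$ somewhere in $U$. So there is a $G$-th root of unity $w_*$ such that every point of $U$ has the form $w_*\exp(\xi)$ with $|G\xi|\le0.02$. The assignment $b(w_*)$ violates some equation, whose polynomial has $|C(w_*)|\ge1$. On $U$ this polynomial differs from $C(w_*)$ by less than $0.1$, which gives (4).

*Step 3: transporting the constraint.* Let $\|\nu\|_U$ be the supremum of $|\nu(\mathbf 1_U\chi)|$ over holomorphic $\chi$ on $U$ with $|\chi|\le1$. We claim that for every cell $U$ and each of our primes $p$,
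$$\|\nu\|_U\le Q^{-5K_0}+800\sum_{\lambda^{p^H}=1,\ \lambda\ne1}\|\nu\|_{\lambda U}.\tag{5}$$

Fix $\chi$, and take $C$ from (4). The map $w\mapsto w^{p^H}$ is injective on $U$. Define $\varphi(w^{p^H})=\chi(w)/C(w)$ for $w\in U$, and $\varphi=0$ elsewhere. Put
$$\varphi_{t,e}(z)=z^{\lfloor e/p^t\rfloor}\,\varphi\big(z^{p^{H-t}}\big).$$
This function is holomorphic on each square of the $(p,t)$-grid. Where it is nonzero, $|z|=|w|^{p^t}$ for the corresponding $w\in U$. Hence (4) gives $|\varphi_{t,e}|\le200$.

Let $e_t$ be the $t$-th base-$p$ digit of $e$. Then
$$\varphi_{t,e}(z)=z^{e_t}\varphi_{t+1,e}(z^p),\qquad\beta^{p,t+1,e}_j=\beta^{p,t,e}_{e_t+pj}.$$
Push $z^{e_t}\nu_{p,t,e}$ forward by $z\mapsto z^p$ and subtract $\nu_{p,t+1,e}$. The resulting measure has at most $2k\le\ell$ atoms, with moduli in $[Q^{-p_s},Q^{p_s}]$. Its first $\ell$ moments have modulus at most $2Q^{-10K_0}$. By Step 1, the discs in Lemma 2 avoid the lines of the $(p,t+1)$-grid. Therefore
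$$|\nu_{p,t,e}(\varphi_{t,e})-\nu_{p,t+1,e}(\varphi_{t+1,e})|\le400Q^{-6K_0}.$$

Likewise, (2) and Lemma 2 applied to $\sum_eC_e\nu_{p,H,e}$ give $\big|\sum_eC_e\nu_{p,H,e}(\varphi)\big|\le800Q^{-6K_0}$. Summing over $t$ and $e$ yields
$$\big|\nu\big(C(z)\varphi(z^{p^H})\big)\big|\le Q^{-5K_0}.$$
The function here equals $\chi$ on $U$. It is holomorphic and bounded by 800 on the other cells $\lambda U$, and it vanishes elsewhere. This proves (5).

*Step 4: removing cancellations.* The group of $G^H$-th roots of unity acts freely on cells. It is the product of the $s$ groups of $p_i^H$-th roots of unity.

Consider a nonempty subset of an $s$-fold product. If each of its points has, for every coordinate, a partner in the subset differing only in that coordinate, then it has at least $2^s$ points, by induction on $s$. Since $k<2^s$, every nonempty set of at most $k$ cells thus contains a cell $U$ that, for some $p$, has no partner $\lambda U$ from (5) in the set.

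Remove the cells containing atoms of $\nu$ one at a time by this rule, in the order $U_1,U_2,\dots$. Then (5) gives
$$\|\nu\|_{U_i}\le Q^{-5K_0}+800\sum_{j<i}\|\nu\|_{U_j}.$$
Hence $|\nu(1)|\le801^kQ^{-5K_0}\le Q^{-4K_0}$. Finally, $|v_0|\le|\nu(1)|+Q^{-10K_0}<1/Q$. ∎

### 4.2 Analysis of the Hyperplane Pencil

**Proposition 2.** *The hyperplane pencil has size $k\le N\le k^8\mathrm{poly}(s)$. It is $1$-complete if the formula is satisfiable. Otherwise it is $(k,N^{-20})$-sound with probability $1-o(1)$.*

*Proof.* Here $D=J(sL+1)(s+1)$ and $N=(D+1)^2$. Given a solution $b$, let $\hat b=(1,b)$, and let $\chi_\alpha$ be the indicator of $\langle\theta_\alpha,\hat b\rangle=0$. The blocks $B_{\alpha\beta}=\chi_\alpha\chi_\beta\hat b\hat b^\top$ satisfy (3) with $v_0=1$, and they form a matrix of rank one.

For soundness, put $\delta=N^{-20}$ and $\Delta_i(X)=X_{00}X_{ii}-X_{0i}X_{i0}$. If the formula is unsatisfiable, then
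$$\max_i|\Delta_i(X)|\ge X_{00}^2/8\quad\text{for all }X\in\mathcal X.\tag{6}$$
Otherwise every $X_{0i}/X_{00}$ would be within $1/4$ of $\{0,1\}$, and rounding would satisfy all the equations.

*Step 1: sketches.* A *sketch* is a $q\times q$ array of $(s+1)\times(s+1)$ matrices $\Phi_{ll'}$ with entries in $\delta\mathbb Z\cap[-1,1]$. For $c,c'\in[-1,1]^q$, write $\Phi(c,c')=\sum_{l,l'}c_lc'_{l'}\Phi_{ll'}$.

The sketch *serves* $u\in\{1,\dots,L\}^s$ *in direction $i$* if there are $\theta=(-a,u)$ and $c_u,c'_u\in[-1,1]^q$ such that, for all $c\in[-1,1]^q$,
$$\|\Phi(c_u,c)\theta\|_\infty\le N\delta,\qquad\|\Phi(c,c'_u)\theta\|_\infty\le N\delta,\qquad|\Delta_i(\Phi(c_u,c'_u))|\ge N^{-13}.$$

On a line parallel to axis $i$, at most $q^2$ points are served in direction $i$. To see this, take two distinct such points $u,u'$, with vectors $\theta,\theta'$, and let $X=\Phi(c_u,c'_{u'})$. Then $\|X(\theta-\theta')\|_\infty\le2N\delta$. The vector $\theta-\theta'$ is supported on $\{0,i\}$, and its $i$-th entry has modulus at least 1. Eliminating its zeroth entry between rows $0$ and $i$ gives $|\Delta_i(X)|\le4q^2N\delta$.

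With $q^2+1$ such points, the matrix $\big(\Delta_i(\Phi(c_u,c'_{u'}))\big)_{u,u'}$ would be strictly diagonally dominant, and so invertible. But each column is a quadratic form in $c_u\in\mathbb R^q$, so its rank is at most $q^2$.

A fixed sketch therefore serves at most a fraction $sq^2/L=1/2$ of all points, counting all directions. There are at most $(3/\delta)^{q^2(s+1)^2}\le2^{J/2}$ sketches. With probability at least $1-2^{-J/2}$, no sketch serves all of $u_1,\dots,u_J$.

*Step 2: low rank gives such a sketch.* Suppose $v$ violates soundness. Then some $B'$ of rank at most $k$ is entrywise within $\delta$ of $B(v)$. The block rows of $B'$ span a space of dimension at most $q$. Choose among them a basis of maximum volume, that is, a barycentric spanner [19]. By Cramer's rule, block row $\alpha$ has a coefficient vector $c_\alpha\in[-1,1]^q$ in this basis, padded with zeros if necessary. Do the same for block columns, obtaining $c'_\beta$.

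Let $\Phi$ consist of the blocks of $B(v)$ in the selected rows and columns, rounded toward zero to multiples of $\delta$. Up to entrywise error $3q^2\delta$:

- $\Phi(c_\alpha,c)$ is a linear combination of blocks of $B(v)$ in row $\alpha$;
- $\Phi(c,c'_\alpha)$ is a linear combination of blocks of $B(v)$ in column $\alpha$;
- $\Phi(c_\alpha,c'_\alpha)$ equals $B_{\alpha\alpha}$.

Since $\|\theta_\alpha\|_1\le2sL$, (3) gives the first two serving conditions for every $\alpha$. For each $j$, (3) also gives some $\alpha=(j,a)$ with $|(B_{\alpha\alpha})_{00}|\ge N^{-6}$. Then (6) gives the third condition for some $i$. So $\Phi$ serves every $u_j$, an event excluded in Step 1. ∎

### 4.3 Few Linear Features Do Not Reveal the Label

From now on, let $k'=\lfloor k/3\rfloor$.

**Lemma 3.** *Suppose the pencil is $(k,\delta)$-sound. For every subspace $E\subseteq\mathbb R^N$ of dimension at most $k'$, the laws of $P_Ez$ given $y=1$ and given $y=-1$ have total variation distance at most $3N^{-2}$.*

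*Proof.* Let $E_f$ and $E_h$ be the projections of $E$ onto the $f$ and $h$ coordinates. Then $P_Ez$ is a function of $(P_{E_f}f,\,g,\,P_{E_h}h)$. Condition on the first two components, whose law does not depend on $y$.

The third component is now Gaussian. For a unit vector $u\in E_h$, put $v=P_{\mathcal U}u$. The label contributes $\kappa yv_0$ to the mean of $\langle u,h\rangle$, and the variance is
$$V(u)=\|P_{E_f^\perp}B(v)g\|^2+\kappa^2N^{-6}.$$
For two Gaussians with equal covariance, the total variation distance is at most half the Mahalanobis distance between their means. The conditional distance is thus at most $\sup_u\kappa|v_0|/\sqrt{V(u)}$. Vectors with $|v_0|<N^{-5}$ contribute at most $N^{-2}$.

Let $\Sigma$ be the set of remaining unit vectors. For $u\in\Sigma$, soundness shows that $P_{E_f^\perp}B(v)$ has at least $2k'$ singular values of size at least $\delta$. With $\tau=\delta N^{-5}$, this gives
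$$\Pr_g\big[\|P_{E_f^\perp}B(v)g\|\le\tau\delta\big]\le\tau^{2k'}.$$
Take a net inside $\Sigma$ of mesh $\tau\delta/(2N^2)$ and size at most $(6N^2/(\tau\delta))^{k'}$. The displayed event occurs somewhere on the net with probability at most $(6N^{-3})^{k'}\le N^{-2}$.

Also $\|g\|\le N$ except with probability at most $N^{-2}$. In that case the norm above is $N^2$-Lipschitz in $u$. Outside the two exceptional events, $\sqrt{V(u)}\ge\delta^2N^{-5}/2$ throughout $\Sigma$. These vectors then also contribute at most $N^{-2}$. ∎

### 4.4 Short Programs Read Few Linear Features

**Lemma 4.** *Fix a family of at most $\mu^{-Nk'}$ measurable functions $\psi:\mathbb R^{20N}\times\mathbb R^N\to[-1,1]$. Suppose each vanishes unless its second argument lies in the centered cube of side $1/\mu$. Put*
$$\Gamma_\psi(z)=\mathbb E_{\omega,\zeta'}\,\psi(\omega,R\omega+z+\mu^2\zeta').$$
*With probability at least $1-\mu$ over $R$, every $\psi$ in the family has a subspace $E$ of dimension less than $k'$ such that*
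$$|\Gamma_\psi(z)-\Gamma_\psi(P_Ez)|\le2\mu+2\mu^{-1/2}\|z\|\quad\text{for all }z.$$

*Proof.* Fix $\psi$, and let $F(z)=\mathbb E_\omega\psi(\omega,R\omega+z)$. Its Fourier transform is $\hat F(\xi)=\Psi_\xi(R^\top\xi)$, where
$$\Psi_\xi(\lambda)=\mathbb E_\omega\Big[e^{i\langle\lambda,\omega\rangle}\int\psi(\omega,z)e^{-i\langle\xi,z\rangle}dz\Big]$$
does not depend on $R$. The inner integral has modulus at most $\mu^{-N}$. Plancherel's identity gives
$$\int|\Psi_\xi(\lambda)|^2d\lambda\le\pi^{10N}\mu^{-2N}.\tag{7}$$

Call $(\xi_1,\dots,\xi_{k'})$ *separated* if each $\xi_j$ is farther than $\mu^{-1/2}$ from the span of its predecessors. For such a tuple, condition on $R^\top\xi_1,\dots,R^\top\xi_{j-1}$. Then $R^\top\xi_j$ is Gaussian with density at most $(\mu/2\pi)^{10N}$. By (7) and Cauchy–Schwarz, the conditional mean of $|\hat F(\xi_j)|$ is at most $\mu^{4N}$.

Let $w(\xi)=(2\pi)^{-N}\exp(-\mu^4\|\xi\|^2/2)$, whose integral is at most $\mu^{-2N}$. It follows that
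$$I=\int_{\text{separated}}\ \prod_{j=1}^{k'}|\hat F(\xi_j)|\,w(\xi_j)\,d\xi_j\qquad\text{satisfies}\qquad\mathbb E_RI\le\mu^{2Nk'}.$$
By Markov's inequality and a union bound, with probability at least $1-\mu$ we have $I<\mu^{k'}$ for every $\psi$.

On this event, each $\psi$ has a subspace $E$ of dimension less than $k'$ with
$$\int_{\operatorname{dist}(\xi,E)>\mu^{-1/2}}|\hat F(\xi)|\,w(\xi)\,d\xi\le\mu.\tag{8}$$
Otherwise, integrating in the order $\xi_{k'},\dots,\xi_1$ would give $I\ge\mu^{k'}$.

Fourier inversion gives $\Gamma_\psi(z)=\int\hat F(\xi)w(\xi)e^{i\langle\xi,z\rangle}d\xi$. Let $\Gamma'$ be the part of this integral with $\operatorname{dist}(\xi,E)\le\mu^{-1/2}$. By (8), $|\Gamma_\psi-\Gamma'|\le\mu$, and so $|\Gamma'|\le2$.

Bernstein's inequality [20] states that a bounded function on $\mathbb R$ with spectrum in $[-\rho,\rho]$ has derivative bounded by $\rho$ times its supremum norm. It applies to $\Gamma'$ on every line orthogonal to $E$, with $\rho=\mu^{-1/2}$. Integrating from $P_Ez$ to $z$ completes the proof. ∎

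### 4.5 Proofs of the Main Results

**Proposition 3.** *Suppose $k\le N$ and $\log(1/\delta)\le N^2$. With probability $1-o(1)$, the output of Algorithm 1 lies in the unit ball and has the following properties.*

*(i) If the pencil is $r$-complete, some metric of rank at most $r+1$ has margin $\gamma$.*

*(ii) If the pencil is $(k,\delta)$-sound, every ranker of length at most $S=nk\log(1/\gamma)/1000$ has accuracy at most $1/2+1/n$.*

*Proof.* With probability $1-o(1)$, every Gaussian entry drawn has modulus at most $N$. Then $\|x\|_\infty\le21N^3$, and all points lie in the unit ball.

(i) Take $v$ from completeness. The singular value decomposition gives $B(v)=UV^\top$ with $r$ columns and $\|U\|_F^2=\|V\|_F^2\le D^{3/2}$. Apply the linear map $\mu^{-1}(-R,\ I)$ to the rounded vector $x$. The result $(f',g',h')$ is entrywise within $2N\mu$ of $(f,g,h)$. Using the appended coordinate, define linear maps by
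$$W_1\tilde x=(\langle v,h'\rangle,\ U^\top f'),\qquad W_2\tilde x=(1,\ -V^\top g').$$
Then
$$\langle W_1\tilde x,W_2\tilde x\rangle=\langle v,h'\rangle-f'^\top B(v)g'=\kappa y+\kappa N^{-3}\langle v,\zeta\rangle+O(N^4\mu).$$
The last two terms have total modulus at most $\kappa/2$. For $\mathbf W=(W_1\ W_2)$, which has $r+1$ rows, we get
$$d(\mathbf p_t,\mathbf p_t^-)-d(\mathbf p_t,\mathbf p_t^+)=4yN^{-10}\langle W_1\tilde x,W_2\tilde x\rangle\ge2\kappa N^{-10}.$$
Since $\|\mathbf W\|_F^2\le N^7\mu^{-2}$, the normalized margin is at least $\kappa\mu^2N^{-17}\ge\gamma$.

(ii) The unordered pair of candidates is a function of $x$ alone. For a given ranker, let $\psi(x)$ be twice the probability that it selects $N^{-5}(\tilde x,-\tilde x)$, minus one. Set $\psi=0$ outside the cube of Lemma 4. On the event above, this changes no value on the sample. The accuracy is then at most
$$\frac12+\frac1{2T}\sum_ty_t\psi(x_t).$$

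There are fewer than $2^{S+1}\le\mu^{-Nk'}$ rankers of length at most $S$. Fix an $R$ for which Lemma 4 holds. The subspace $E$ depends on $R$ and $\psi$, but not on a fresh record $z$. Lemma 3 and the bound $\mathbb E\|z\|\le N^2$ give
$$\mathbb E[y\psi(x)]=\mathbb E[y\,\Gamma_\psi(\mu z)]\le\mathbb E[y\,\Gamma_\psi(\mu P_Ez)]+2\mu+2\sqrt\mu N^2\le4N^{-2}.$$

Given $R$, the examples are independent. By Hoeffding's inequality, the probability that some ranker's sample mean exceeds its expectation by $1/n$ is at most $2^{S+1}\exp(-T/(2n^2))=o(1)$. Since $4N^{-2}\le1/n$, the claim follows. ∎

*Proof of Theorem 1.* Apply Proposition 3 to the Hankel pencil with $\delta=Q^{-K}$. By Proposition 1, the target rank is $\mathrm{poly}(s)$ and $k\le n\le k\,\mathrm{poly}(s)$. Both $\log(1/\delta)$ and $\log(1/\gamma)$ are at most $k\,\mathrm{poly}(s)$.

Choose $A$ large in terms of $\varepsilon$. Then $\log(1/\delta)\le N^2$, the rank is at most $n^\varepsilon$, $\log(1/\gamma)\le n^{1+\varepsilon}$, and $k/1000\ge n^{1-\varepsilon}$. The reduction runs in time polynomial in $s$. ∎

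*Proof of Theorem 2.* Apply Proposition 3 to the hyperplane pencil with $\delta=N^{-20}$. By Proposition 2, the target has rank at most two, and its margin is $N^{-384}\ge n^{-384}$. Since $n\le k^8\mathrm{poly}(s)$, a large $A$ gives $S\ge n^{9/8-\varepsilon}$. ∎

*Proof of Corollary 1.* Use the relevant theorem with $\varepsilon/2$. Interpret a string as the learner's round number and memory contents, which together determine a randomized ranker. These strings fit within the length allowed in (b).

In case (b), each fresh triplet is therefore misordered with probability at least $1/2-1/n$, whatever the history. In case (a), the supposed guarantee gives an expected mistake rate of at most $0.49$. A constant number of independent runs distinguishes the two cases with high probability, which puts NP in BPP. ∎

## 5 Conclusions

We have shown that a small metric can fit the data perfectly while no efficient learner finds a comparably small model of any kind, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For targets of rank $n^\varepsilon$ and exponentially small margin, the full Mahalanobis matrix is optimal up to a factor $n^\varepsilon$ among efficiently obtainable models. For rank two and inverse-polynomial margin, a polynomial overhead is still unavoidable.

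The hard data sets are specially constructed, so these results do not contradict the experiments in [1]. They show that a guarantee for compact learners must use more about the data than low rank and an inverse-polynomial margin. It remains open whether the exponent $9/8$ can be raised to 2 at such margins, and whether rank-one targets are equally hard.
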